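# Exact Elicitation of a Generalized Gini Optimum Can Require Ω(np) Queries for n Agents and p Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to identify an optimal solution of a multiagent knapsack problem. The additive utilities of the $n$ agents for the $p$ items are known, but the weights of the generalized Gini function aggregating them are not. A solution is described by $p$ bits, and a correct guess of the weights can be confirmed with $n-1$ queries. We show that the worst-case cost can nevertheless be the product of these quantities. For large $p$ and $4p\le n\le 2^{p/2}$, we construct instances with unit item weights that require $\Omega(np)$ queries. This holds even for randomized strategies that compare arbitrary utility vectors and err with probability $1/3$. Known point location algorithms match the bound within a factor $O(\log^2 n)$. More generally, for $n\ge\max\{4p,32\}$, every domain in which $N\ge 2^{10}np$ solutions exactly fill the capacity admits utilities that force $\Omega(n\log(N/(np)))$ queries. For $13\le n\le 4p$, we obtain the bound $np$ up to a factor $O(3^{\log^* p})$.

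## 1 Introduction

A generalized Gini social evaluation function (GSF) assigns to a utility vector $x\in\mathbb R^n$ the value
$$f_\alpha(x)=\sum_{i=1}^n\alpha_i x_{(i)},$$
where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted utilities and the weights $\alpha_i$ are nonincreasing (Weymark 1981). The weights express how a Decision Maker (DM) trades efficiency for equity, and they are seldom known in advance.

Bourdache and Perny (2019) proposed to learn them from pairwise comparisons while solving a multiagent knapsack problem (MKP). For $p$ items with utilities in $[0,M]$, their bisection strategy S2 brings the minimax regret down to $\delta npM$ with at most $n\lceil\log(1/\delta)\rceil$ queries. Their experiments seek an exact optimum, a case in which this guarantee gives no bound.

One might expect exact elicitation to be cheap when there are few items. Incremental methods only try to learn enough about $\alpha$ to choose a solution, and there are at most $2^p$ solutions. Counting the possible outputs therefore cannot give a lower bound above $p$. Moreover, when utilities are aggregated by an unknown weighted sum, $O(p^2\log^2p)$ comparisons suffice for any number of agents (Cohen-Addad et al. 2025).

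We show that GSFs behave differently. Already for the election of a committee of size $\lfloor p/2\rfloor$, finding an optimum can require $\Omega(np)$ queries when $4p\le n\le2^{p/2}$. The same bound holds for certifying a regret of $\delta npM$ with $\delta=2^{-\Theta(p)}$, and at this tolerance S2 is optimal up to a constant factor. The reason is that sorting lets the agents divide the solutions into $\Theta(n)$ groups with independently adjustable values. Deciding a close contest between the groups costs as much as optimizing within each of them.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 shows how pairs of agents produce nonlinear objectives. Section 5 bounds the cost of deciding a contest, and Section 6 constructs the hard instances. Section 7 compares the lower bounds with upper bounds.

## 2 Elicitation in the Fair Multiagent Knapsack Problem

There are $p$ items with positive integer weights $w_k$, each at most the integer capacity $W$. A solution is a vector $z\in\{0,1\}^p$, and it gives agent $i$ the utility $x_i(z)=\sum_k u^i_kz_k$. We allow any feasible set
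$$Z\subseteq\{z\in\{0,1\}^p: w\cdot z\le W\},$$
with equality in the MKP. We call $z\in Z$ *full* if $w\cdot z=W$. The set of full solutions is $F$, and $N=|F|$.

A *committee election* is an MKP with unit weights, so that $N=\binom pW$. Spanning trees and perfect matchings of a graph also fit the model, with edges as items and $Z=F$. In all cases every agent may value every item.

The hidden weighting vector belongs to
$$A_0=\{\alpha: 1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n\ge0\}.$$
A query presents any two vectors $x,x'\in\mathbb R^n_+$, feasible or not. The answer is the sign of $f_\alpha(x)-f_\alpha(x')$, which may be zero. A strategy knows the instance, may be adaptive and randomized, and has unlimited computing power. Its *cost* is the supremum over $\alpha\in A_0$ of its expected number of queries. We consider two tasks.

**Finding the optimum.** For every $\alpha\in A_0$, the strategy returns an $f_\alpha$-optimal solution with probability at least $2/3$.

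**Certifying regret $\Delta$.** The strategy stops only when it holds a solution $z\in Z$ such that $f_\alpha(x(z'))-f_\alpha(x(z))\le\Delta$ for all $z'\in Z$ and all $\alpha\in A_0$ consistent with the answers. This is the usual minimax regret stopping rule.

Logarithms are binary, and $\log^*$ is the iterated logarithm. A *hinge* is a function $g^+=\max\{g,0\}$, where $g$ is an affine function of $z$ with integer coefficients.

**Example 1.** *Suppose that two agents have utilities $10$ and $10+g(z)$. Then*
$$f_\alpha(x(z))=10(1+\alpha_2)+g(z)-(1-\alpha_2)\,g(z)^+.$$
*The unknown weight controls the coefficient of a hinge. Affine functions of $z$ span only $p+1$ dimensions, whereas each new pair of agents can contribute a new hinge.*

## 3 Related Work

Regret-based incremental elicitation was developed by Wang and Boutilier (2003) and Boutilier et al. (2006). For the MKP with a GSF, Bourdache and Perny (2019) give exact procedures and the guarantee recalled above (their Proposition 4). Benabbou, Leroy, and Lust (2020) give heuristics for knapsack problems with rank-dependent aggregators that ask polynomially many queries. We know of no earlier lower bound for this problem that exceeds the logarithm of the number of solutions.

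A second line of work concerns linear optimization from comparisons. Cohen-Addad et al. (2025) optimize an unknown linear function over any $Z\subseteq\{0,1\}^p$ with $O(p\log^2p\log|Z|)$ comparisons of feasible solutions. Barat et al. (2026) prove a lower bound for recovering item values in a fractional knapsack setting, based on the number of bits to be recovered. For unrestricted linear queries, Hopkins et al. (2020) give nearly optimal point location algorithms, which we use in Section 7. The counting bound for point location concerns the recovery of all comparisons between solutions, and does not apply when only the best solution is wanted.

Our arguments draw on the theory of decision trees. Yao and Rivest (1980) bound the depth of a linear decision tree testing membership in a polyhedron by counting faces. Grigoriev et al. (1997) obtain randomized bounds using perturbations of successively smaller orders. Propositions 2 and 3 adapt these two ideas, with direct proofs. Exponentially many parametric knapsack optima were exhibited by Carstensen (1983), and Kortenkamp et al. (1997) use binary encodings of a parabola to obtain large projections of 0/1 polytopes. Our main new ingredient is a construction in which $\Theta(n)$ independent parametric problems share the same $p$ items.

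## 4 Pairs of Agents and Hinges

We first extend Example 1 to any number of hinges, using positive additive utilities.

**Proposition 1.** *Let $g_0,\dots,g_L$ be affine functions with integer coefficients, where $L\ge1$. Let $R\ge1$ be an integer and let $n\ge2L+1$. There are positive integer utilities, an affine map $\beta\mapsto\alpha(\beta)$ from $[0,R]^L$ to $A_0$, and an affine function $C$ such that*
$$\frac{f_{\alpha(\beta)}(x(z))-C(\beta)}{W}\quad\begin{cases}=g_0(z)-\sum_{l=1}^L\beta_l\,g_l(z)^+&\text{if }z\in F,\\ \le-1&\text{if }z\in Z\setminus F.\end{cases}$$

*Proof.* Set $\alpha_1=1$, set $\alpha_i=0$ for $i>2L+1$, and for $1\le l\le L$ set
$$\alpha_{2l}=\frac{L-l+1}{L},\qquad \alpha_{2l+1}=\alpha_{2l}-\frac{\beta_l}{LR}.$$
This vector belongs to $A_0$.

Let $\ell_1=g_0-R\sum_l(L-l+1)g_l$. Let $H$ be the maximum of $|\ell_1|$ and all the $|LRg_l|$ on $\{0,1\}^p$. Define
$$\ell_{2l}=2lH,\qquad \ell_{2l+1}=2lH+LRg_l\qquad(1\le l\le L),$$
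and $\ell_i=(2L+2)H$ for $i>2L+1$.

When the values $\ell_i(z)$ are sorted, we may place $\ell_1$ first and pair $l$ at ranks $2l$ and $2l+1$. Since $\min\{0,g\}=g-g^+$, that pair contributes
$$2lH(\alpha_{2l}+\alpha_{2l+1})+R(L-l+1)g_l-\beta_lg_l^+ .$$
Summing gives
$$f_\alpha(\ell(z))=C_0(\beta)+g_0(z)-\sum_l\beta_lg_l(z)^+,$$
where $C_0(\beta)=\sum_l2lH(\alpha_{2l}+\alpha_{2l+1})\ge0$.

Now write $\ell_i(z)=c_i+\sum_kc_{ik}z_k$, and put
$$G=W\max_i\Big(|c_i|+\sum_k|c_{ik}|\Big),\qquad K=G+W,\qquad u^i_k=(K+c_i)w_k+Wc_{ik}.$$
Then $u_k^i\ge K-G>0$. Let $C(\beta)=KW\sum_i\alpha_i+WC_0(\beta)$.

For $z\in F$ we have $x_i(z)=KW+W\ell_i(z)$, which gives the equality. For $z\in Z\setminus F$ we have $x_i(z)\le K(W-1)+G=KW-W$ for every $i$. As $\sum_i\alpha_i\ge1$, this gives $f_\alpha(x(z))\le C(\beta)-W$. □

## 5 The Cost of Deciding a Contest

We say that an instance *contains an $(m,s)$-contest* if there are:

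- disjoint sets $F_1,\dots,F_m\subseteq Z$;
- an integer $Y$ and a map $t:Z\to\{0,\dots,Y-1\}$ that takes at least $s$ values on each $F_j$;
- affine maps $\alpha:B\to A_0$ and $C:B\to\mathbb R$, where $B=[-Y^2,1]^m\times[0,Y]^m$;

such that, for every $\theta=(a,b)\in B$, the function $\Phi_\theta(z)=(f_{\alpha(\theta)}(x(z))-C(\theta))/W$ satisfies
$$\Phi_\theta(z)=a_j+2b_jt(z)-t(z)^2\quad\text{for } z\in F_j,\tag{1}$$
and $\Phi_\theta(z)\le-1$ for all other feasible $z$.

Fix sets $T_j\subseteq t(F_j)$ of size $s$, and let $T=T_1\times\dots\times T_m$. For $\tau\in T$, let $v^\tau\in B$ be the point with $a_j=-\tau_j^2$ and $b_j=\tau_j$. Then $\Phi_{v^\tau}(z)=-(t(z)-\tau_j)^2$ on $F_j$. Thus there are $s^m$ different ways for all the groups to tie for first place.

On $B$, every query returns the sign of an affine function of $\theta$. If we fix the random choices of a strategy and interrupt it after $q$ queries, we obtain a finite decision tree with at most $3^q$ leaves.

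**Proposition 2.** *If an instance contains an $(m,s)$-contest with $m\ge2$ and $s\ge2^{10}$, then finding its optimum costs at least $(m\log s)/200$.*

*Proof.* Let $0<\varepsilon<1$. Obtain $\theta^{\tau,0}$ from $v^\tau$ by subtracting $\varepsilon^i$ from each $a_i$. For $1\le j\le m$, define $\theta^{\tau,j}$ in the same way, except that $\varepsilon^j$ is added to $a_j$ instead of subtracted. All these points lie in $B$.

Under $\theta^{\tau,j}$, the best value in $F_j$ is $\varepsilon^j$ and every solution outside $F_j$ has negative value. Hence all optimal solutions lie in $F_j$.

Put $r=\lfloor m/2\rfloor$ and fix a tree of depth at most $q$. Draw $\tau\in T$ and $j\in\{1,\dots,m\}$ uniformly. We claim that, for all sufficiently small $\varepsilon$,
$$\Pr[\text{the tree returns an optimum on }\theta^{\tau,j}]\le\tfrac12+6^q(2/s)^r.\tag{2}$$

*Critical indices.* Write a query as $h(a,b)=h_0+\sum_ih_ia_i+\sum_ih_i'b_i$. Its *leading index* is the least $i\ge1$ with $h_i\ne0$, if there is one.

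There are finitely many queries and tuples $\tau$, so the following holds for all of them once $\varepsilon$ is small. If $h(v^\tau)\neq0$, the perturbations do not change the sign of $h$. If $h(v^\tau)=0$, its sign after perturbation is that of the first nonzero term of $\sum_i\pm h_i\varepsilon^i$, or zero if there is no such term. Therefore $h$ distinguishes $\theta^{\tau,j}$ from $\theta^{\tau,0}$ only if $h(v^\tau)=0$ and its leading index is $j$.

Call $j$ *critical* for $\tau$ if such a query occurs on the path followed by $\theta^{\tau,0}$. For every noncritical $j$, the input $\theta^{\tau,j}$ follows this same path. The sets $F_j$ are disjoint, so the output is correct for at most one noncritical $j$. If $\tau$ has fewer than $r$ critical indices, the tree thus succeeds for at most $r\le m/2$ values of $j$.

*Counting the remaining tuples.* Suppose that $\tau$ has at least $r$ critical indices. Then $v^\tau$ is a common zero of $r$ queries that lie on one path and have distinct leading indices. There are at most $3^q2^q$ ways to choose such queries.

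Fix one choice, and let $J$ be its set of leading indices. Fix also the values $\tau_i$ for $i\notin J$, in one of $s^{m-r}$ ways. Each of the $r$ equations $h(v^\tau)=0$ now states that $\sum_{i\in J}h_i\tau_i^2$ equals an affine function of $(\tau_i)_{i\in J}$. Ordered by leading index, the coefficients of the squares form a triangular matrix with nonzero diagonal. The system therefore expresses each $\tau_i^2$, $i\in J$, as an affine function of $(\tau_i)_{i\in J}$.

Let $\Sigma$ be its set of solutions in $\prod_{i\in J}T_i$. Substituting for a square lowers the degree of a monomial, so every polynomial agrees on $\Sigma$ with a multilinear one. Every real function on the finite set $\Sigma$ is given by a polynomial, and there are $2^r$ multilinear monomials. Comparing dimensions gives $|\Sigma|\le2^r$.

Hence at most $6^q2^rs^{m-r}$ tuples have $r$ or more critical indices. This proves (2).

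*Randomized strategies.* Consider a strategy of finite cost $Q$ and let $q=\lfloor12Q\rfloor$. By Markov's inequality, on every input it returns an optimum within $q$ queries with probability at least $2/3-1/12=7/12$.

For each fixed outcome of its random choices, (2) holds for all small $\varepsilon$. Letting $\varepsilon$ tend to zero along a sequence and applying Fatou's lemma to the failure probabilities gives
$$\tfrac7{12}\le\tfrac12+6^q(2/s)^r.$$
Consequently,
$$12Q\log6\ \ge\ r(\log s-1)-\log12\ \ge\ \tfrac12r\log s\ \ge\ \tfrac16m\log s.$$
The result follows since $72\log 6<200$. □

The perturbation $\varepsilon$ in this proof depends on the strategy. Under the minimax regret stopping rule, the bound also holds for an explicit positive tolerance, using only the integer points $v^\tau$ as hidden parameters.

**Proposition 3.** *Under the assumptions of Proposition 2, certifying any regret $0\le\Delta<W/m$ costs at least $(m\log s)/200$.*

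*Proof.* Put $\eta=\Delta/W$. In a tree of depth at most $q$, consider a leaf that certifies a solution $z$ and is reached by some $v^\tau$. Let $\Pi$ be the closure of the set of points of $B$ that reach this leaf. This polytope is defined by equations and at most $q+4m$ inequalities. A vertex is determined by its tight inequalities, so $\Pi$ has at most $2^{q+4m}$ vertices.

For $c\in T_j$, define the affine function of $\theta$
$$D_j(\theta,c)=a_j+2b_jc-c^2-\Phi_\theta(z).$$
The certificate and continuity give $D_j(\theta,c)\le\eta$ on $\Pi$.

Suppose that $v^\tau$ reaches the leaf. Then $\sum_jD_j(v^\tau,\tau_j)=-m\Phi_{v^\tau}(z)\ge0$. Some vertex $\theta$ of $\Pi$ therefore satisfies $\sum_jD_j(\theta,\tau_j)\ge0$, and at this vertex
$$-(m-1)\eta\le D_j(\theta,\tau_j)\le\eta\qquad\text{for all }j.\tag{3}$$

For integers $c_1<c_2<c_3$, the value of the quadratic $D_j(\theta,\cdot)$ at $c_2$ exceeds the smaller of its values at $c_1$ and $c_3$ by at least $(c_2-c_1)(c_3-c_2)\ge1$. The interval in (3) has length $m\eta<1$. So a given vertex satisfies (3) for at most two values of each $\tau_j$, and thus for at most $2^m$ tuples.

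It follows that the tree certifies a solution for at most $3^q2^{q+5m}$ of the $s^m$ points $v^\tau$. For a strategy of cost $Q$, take $q=\lfloor2Q\rfloor$. Markov's inequality gives $1/2\le6^q(32/s)^m$, and hence
$$2Q\log6\ge m(\log s-5)-1\ge\tfrac25m\log s.\qquad\square$$

## 6 Hard Instances

We now build contests with $m=\Theta(n)$. Both of our constructions use the following functions on $\{0,1\}^p$:

- an affine function $t$ with values in $\{0,\dots,Y-1\}$;
- affine functions $d_1,\dots,d_m$ with nonnegative integer values;
- a function $\sigma\ge0$ and a penalty $P$ with nonnegative integer values.

We require that whenever $P(z)=0$, we have $\sigma(z)=t(z)^2$ and $d_j(z)=0$ for exactly one $j$. Let $F_j=\{z\in F:P(z)=d_j(z)=0\}$ and $R=2Y^2+2$, and consider the objective
$$1+2Yt-\sigma-RP-\sum_{j=1}^m\Big[(1-a_j)(1-d_j)^++2(Y-b_j)(t-Yd_j)^+\Big].\tag{4}$$

On $F_j$, all brackets but the $j$th vanish, and (4) equals $a_j+2b_jt-t^2$. If $P(z)\ge1$, then (4) is at most $1+2Y^2-R=-1$. For $(a,b)\in B$, the coefficients $1-a_j$ and $2(Y-b_j)$ lie in $[0,R]$.

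Suppose that $P$ is a sum of hinges, and that $\sigma$ is either a sum of hinges or affine with integer coefficients. If (4) has $L$ hinges in total, Proposition 1 realizes it with any $n\ge2L+1$ agents. The resulting instance contains an $(m,s)$-contest as soon as $t$ takes at least $s$ values on each $F_j$.

**Many agents.** We view solutions as binary words. For a word $\pi$ of length at most $p$, let $d_\pi(z)$ be the Hamming distance between $\pi$ and the first $|\pi|$ bits of $z$. This is an affine function of $z$, and it vanishes exactly when $z$ starts with $\pi$.

**Proposition 4.** *Suppose that $N>np$, and let $s=\lceil N/(np)\rceil$ and $1\le m\le n/2$. There are words $\pi_1,\dots,\pi_m$, none a prefix of another, each of which starts at least $s$ elements of $F$. Moreover, some sum $P$ of $2m-1$ hinges vanishes exactly on the vectors that start with one of these words.*

*Proof.* Call a word *heavy* if it starts at least $s$ elements of $F$. The empty word is heavy. Since $s\ge2$, heavy words have length less than $p$. Let $m'$ be the number of heavy words with no heavy proper extension. None of these is a prefix of another. Every heavy word is a prefix of one of them, so there are at most $m'p$ heavy words.

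The shortest nonheavy prefix of any $z\in F$ extends a heavy word by one bit. Hence
$$N\le2m'p(s-1)<2m'N/n.$$
Thus $m'>n/2$, and we may choose $\pi_1,\dots,\pi_m$ among these $m'$ words.

The prefixes of the chosen words form a binary tree with $m$ leaves, in which exactly $m-1$ nodes have two children. Let $\mathcal W$ consist of these children and the empty word, so that $|\mathcal W|=2m-1$. For $\omega\in\mathcal W$, let $\bar\omega$ be the longest common prefix of the words $\pi_j$ that start with $\omega$. Define
$$P=\sum_{\omega\in\mathcal W}(d_{\bar\omega}-p\,d_\omega)^+.$$
The term indexed by $\omega$ is positive exactly when $z$ starts with $\omega$ but not with $\bar\omega$.

If $z$ starts with $\pi_j$, then every $\omega\in\mathcal W$ that starts $z$ is a prefix of $\pi_j$. So is $\bar\omega$, and therefore $P(z)=0$.

Conversely, suppose that $P(z)=0$, and let $\omega$ be the longest word of $\mathcal W$ that starts $z$. Then $z$ starts with $\bar\omega$, which is either a leaf or a node with two children. The second case contradicts the choice of $\omega$. Hence $\bar\omega$ is one of the $\pi_j$. □

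We can now prove our main result.

**Proposition 5.** *Let $n\ge\max\{4p,32\}$, and let $Z$ be any feasible set with $N\ge2^{10}np$ full solutions. There are positive integer utilities, bounded by $W^2n^32^{O(p)}$, for which finding the optimum costs at least*
$$\frac{n}{6400}\,\log\frac{N}{np}.$$
*On the same instance, this bound also holds for certifying any regret $\Delta\le1/n$.*

*Proof.* Take $m=\lfloor n/16\rfloor$, so that $m\ge2$ and $m\ge n/32$. Take $s$, the words $\pi_j$ and the penalty $P$ from Proposition 4, and put $d_j=d_{\pi_j}$. Let
$$Y=2^p,\qquad t(z)=\sum_{i=1}^p2^{i-1}z_i,\qquad \sigma(z)=\sum_{i=1}^p2^{i-1}\big(t(z)-Y(1-z_i)\big)^+.$$

The $i$th term of $\sigma$ equals $2^{i-1}z_it(z)$, so $\sigma=t^2$. Since $t$ is injective, it takes at least $s\ge2^{10}$ values on each $F_j$. Objective (4) has $L=p+(2m-1)+2m$ hinges, and
$$2L+1=2p+8m-1\le n.$$
We obtain an $(m,s)$-contest, and Propositions 2 and 3 give the two bounds.

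Finally, $R$ and all coefficients of the affine functions used are $2^{O(p)}$. In the proof of Proposition 1 we therefore have $H\le n^22^{O(p)}$ and $K\le Wn^32^{O(p)}$. With $w_k\le W$, this gives the bound on the utilities. □

**Few agents.** The preceding proof spends $2p$ agents on computing $t^2$. When these are not available, we use additional items and check the square by classical modular arithmetic.

A *squaring system of order $k$* is a system of linear equations with integer coefficients in binary variables. Its variables include the bits $t_i$ of a $k$-bit number $t$ and the bits $\sigma_i$ of a $2k$-bit number $\sigma$. Its solutions must realize exactly the pairs $(t,\sigma)$ with $0\le t<2^k$ and $\sigma=t^2$.

**Proposition 6.** *There is a squaring system of order $k$ with $O(k\,3^{\log^*k})$ variables.*

*Proof.* Let $S(k)$ be the least possible number of variables. It is finite, since we can use one indicator variable for each value of $t$.

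For large $k$, put $\lambda=\lceil2\log k\rceil$ and $\gamma=\lceil2k/(\lambda-1)\rceil$, so that $\gamma\lambda\le3k$. By the prime number theorem, we can choose $\gamma$ distinct primes in $[2^{\lambda-1},2^\lambda)$. Their product is at least $2^{2k}$.

For each chosen prime $\mu$, take a new squaring system of order $\lambda$, with numbers $(\rho,\rho')$. Add a $\lambda$-bit number $e$, a $(\lambda+1)$-bit number $e'$, and the equations
$$\sum_{i=0}^{k-1}(2^i\bmod\mu)\,t_i=\rho+\mu e,\qquad \sum_{i=0}^{2k-1}(2^i\bmod\mu)\,\sigma_i=\rho'+\mu(e'-2^\lambda).$$

In any solution, $\sigma\equiv\rho^2\equiv t^2$ modulo each chosen prime. Both $\sigma$ and $t^2$ lie in $[0,2^{2k})$, so they are equal.

Conversely, suppose that $\sigma=t^2$, and take $\rho=t\bmod\mu$ and $\rho'=\rho^2$. The equations determine integers with $0\le e<k$ and $-\mu<e'-2^\lambda<2k$. These fit in the available bits.

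Thus $S(k)\le3k+\gamma(S(\lambda)+2\lambda+1)$, which implies
$$\frac{S(k)}k+6\le3\left(\frac{S(\lambda)}\lambda+6\right).$$
By induction, the $i$th iterate of $k\mapsto\lceil2\log k\rceil$ is at most $4\log^{(i)}k$ as long as the $i$-fold logarithm $\log^{(i)}k$ is at least $3$. The recursion therefore reaches a bounded order within $\log^*k$ steps. □

**Proposition 7.** *Let $p$ be sufficiently large and let $13\le n\le4p$. There is a committee election with $W=\lfloor p/2\rfloor$ and positive integer utilities for which finding the optimum costs $\Omega(np/3^{\log^*p})$. The same holds for certifying any regret $\Delta\le1/n$.*

*Proof.* Let $m$ be the largest power of two with $4m+5\le n$. Then $m\ge2$ and $n/10\le m\le p$. By Proposition 6, there is a squaring system of order $k=\Omega(p/3^{\log^*p})$, with $k\ge10$, that has at most $p/4$ variables.

Identify these variables, and $\log m$ further *selector* bits, with distinct coordinates among the first $\lfloor p/2\rfloor$ coordinates of $z$. Every assignment to these coordinates extends to a committee of size $W$.

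Write the equations of the system as $E_i(z)=0$. Let $E=\sum_i\Lambda^iE_i$, where the integer $\Lambda\ge2$ exceeds every $|E_i|$ on $\{0,1\}^p$. Then $E(z)=0$ exactly when all equations hold. Indeed, if $i$ is the first index with $E_i(z)\neq0$, then $E(z)$ is nonzero modulo $\Lambda^{i+1}$.

Use the affine functions $t$ and $\sigma$ of the system, with $Y=2^k$ and $P=E^++(-E)^+$. Let $d_j$ be the Hamming distance between the selector bits and the binary expansion of $j-1$. Then $t$ takes all $2^k$ values on each $F_j$.

Objective (4) has $2m+2$ hinges and so needs $4m+5\le n$ agents. We obtain an $(m,2^k)$-contest, and Propositions 2 and 3 apply. □

## 7 Comparison with Upper Bounds

We use the following result of Hopkins et al. (2020, Theorems 1.5 and 1.7). Let $V\subset\mathbb R^n$ be finite and let $\alpha$ be unknown. The signs of all products $v\cdot\alpha$, $v\in V$, can be determined with probability at least $2/3$ from $O(n\log^2n\log(2|V|))$ sign queries on arbitrary linear forms in $\alpha$. They can be determined without error using $n^{1+o(1)}$ additional queries in expectation.

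**Proposition 8.** *Let $N'$ be the number of inclusion-maximal feasible solutions. An optimum can be found at cost $O(n\log^2n\log N')$, which is $O(np\log^2n)$. Regret zero can be certified at an additional cost $n^{1+o(1)}$.*

*Proof.* Utilities are nonnegative, so some inclusion-maximal solution is optimal. If $N'=1$, no query is needed. Otherwise, let $V$ be the set of differences of the sorted utility vectors of these solutions. The signs of the products $v\cdot\alpha$ determine an optimum.

To obtain the sign of a linear form $c\cdot\alpha$, choose $\kappa\ge2\|c\|_\infty$ and ask the DM to compare $(i\kappa+c_i)_{i=1}^n$ with $(i\kappa)_{i=1}^n$. Both vectors are nonnegative and sorted, so their values differ by $c\cdot\alpha$. The cited result now applies. □

**Arbitrary domains.** For committees, spanning trees and perfect matchings, we have $N'=N$. If $\max\{4p,256\}\le n\le N^{1/3}$, then $N/(np)\ge4N^{1/3}\ge2^{10}$. For each such domain, the worst-case cost of finding the optimum is therefore between $\Omega(n\log N)$ and $O(n\log^2n\log N)$.

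**Committee elections.** For $W=\lfloor p/2\rfloor$ we have $N\ge2^p/(p+1)$, and Propositions 5, 7 and 8 give Table 1. The last upper bound comes from a knockout tournament between all committees. With sufficiently many agents, no strategy improves on this tournament by more than a factor $O(p)$.

| Number of agents | Lower bound | Upper bound |
|---|---|---|
| $13\le n\le4p$ | $\Omega(np/3^{\log^*p})$ | $O(np\log^2n)$ |
| $4p\le n\le2^{p/2}$ | $\Omega(np)$ | $O(np\log^2n)$ |
| $n=\lfloor N/(2^{10}p)\rfloor$ | $\Omega(N/p)$ | $N-1$ |

*Table 1: Worst-case cost of finding an optimal committee of size $\lfloor p/2\rfloor$, for large $p$.*

**The bisection strategy.** In the second row of Table 1, the utilities are bounded by $M=2^{O(p)}$. There is thus an absolute integer $c$ such that $\delta=2^{-c p}$ gives $\delta npM\le1/n$. By Proposition 5, every strategy needs $\Omega(np)$ queries to certify this regret, while S2 uses at most $cnp$. At this tolerance the guarantee of Bourdache and Perny is optimal up to a constant factor, although the instance has only $O(\log(1/\delta))$ items and S2 does not use their utilities to choose its queries.

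**The role of sorting.** If the agents are ranked in the same order in every feasible solution, then $f_\alpha(x(z))$ is linear in $z$. The $O(p^2\log^2p)$ bound of Cohen-Addad et al. (2025) then applies for every $n$. For $n$ much larger than $p\log^2p$, our lower bound exceeds it. The extra cost is therefore caused by changes in the ranking of the agents.

## 8 Conclusion

We have shown that, over a wide range of parameters, eliciting an exact GSF optimum can cost the number of agents times the description length of a solution. This remains true with randomization, a constant probability of error, and comparisons of fictitious utility vectors.

These are worst-case results. They involve large utilities and nearly tied solutions, as the guarantee for S2 leads one to expect, and they do not conflict with the small query counts observed on random instances. We leave open whether the factors $\log^2n$ and $3^{\log^*p}$ in Table 1 can be removed. Another question is whether similar bounds hold in allocation problems where each agent values only her own bundle.
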